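\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{A Faster Tree--Free Estimator of the Evolutionary Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trait evolves as a Brownian motion with local variance $\sigma^2$ along a pure birth Yule tree with speciation rate $\lambda$, conditioned on having $n$ tips. All $n$ trait values are observed without error, while the tree and its height are unknown. Bartoszek and Sagitov showed that a rescaled sample variance estimates the evolutionary rate $\rho^2=\sigma^2/\lambda$ without bias and with variance of order $(\log n)^{-2}$. We show that this order is not optimal. From the same data we construct an unbiased estimator whose variance is of order $(\log n)^{-3}$ as $n\to\infty$. We find the leading constant and prove asymptotic normality, with convergence of all moments. The estimator locates a phase transition of the empirical moment generating function in the complex plane.
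\end{abstract}

(Keywords: Branching Brownian motion, complex additive martingale, evolutionary rate, tree--free inference, Yule process)

\section{Introduction}

How fast a trait evolves is a basic question about a group of related species. Under the Brownian model of Felsenstein (1985), a known dated phylogeny turns $n$ trait values into $n-1$ independent contrasts, and estimating the local variance $\sigma^2$ is routine. If the phylogeny is unknown, one can model it by a Yule tree with speciation rate $\lambda$, conditioned on having $n$ tips (Gernhard, 2008). The law of the centred sample then depends only on $n$ and the evolutionary rate $\rho^2=\sigma^2/\lambda$.

Work in this tree--free setting has concentrated on the sample variance $S_n^2$. Its mean, which grows as $\rho^2\log n$, was found by Sagitov and Bartoszek (2012). The main theorem of Bartoszek and Sagitov (2015) says that its variance tends to $(1+\pi^2/6)\rho^4$. This gives an unbiased estimator of $\rho^2$ with standard error of order $1/\log n$. Crawford and Suchard (2013) based an approximate likelihood on the sample variance, assuming the age of the clade to be known. Later studies describe the interspecies correlation (Mulder and Crawford, 2015), moments of coalescent times (Bartoszek, 2018; Bartoszek et al., 2025) and the expected sample variance on birth--death trees (Didier, 2026). We know of no earlier estimator that uses the trait values alone and has been shown to have error $o(1/\log n)$.

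The obstacle is that the first few speciations leave a permanent random mark on the sample. For profiles of random trees the same effect appears as the random cumulants of Kabluchko et al.\ (2017). In this paper we use a statistic to which all periods in the history of the clade contribute about equally. The history has length about $\log n$, and averaging over it divides the variance by a further factor of that order. Theorem \ref{thm} gives an asymptotically normal estimator with standard error of order $(\log n)^{-3/2}$.

Our statistic is suggested by the theory of branching systems at complex temperature, which goes back to Biggins (1992) and Derrida et al.\ (1993). The closest result is due to Hartung and Klimovsky (2018). For a standard branching Brownian motion and a fixed $z$ with $|z|=1$ and $|\re z|<1/\sqrt2$, they proved that the normalized sum $\sum_je^{zY_j(t)}$ has a mixed Gaussian limit. Its random variance is proportional to the additive martingale limit at $2\re z$. We borrow this normalization, together with the device of conditioning on an early population (see also Iksanov et al., 2020). What we need in addition is the fluctuation of the mean square along a whole arc, for radii near the critical one and at a fixed population size.

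Section \ref{main} defines the estimator and states the theorem. Section \ref{outline} reduces the theorem to a lemma and a proposition. Section \ref{mart} states three lemmata on additive martingales, and Section \ref{prpr} proves the proposition with the help of two more. The lemmata are proved in Sections \ref{p1}--\ref{p3}. Appendix \ref{app} collects the general inequalities that we use.

\section{The main results}\label{main}

The Yule--Brownian--Motion model with parameters $(\lambda,n,X_0,\sigma^2)$, where $\lambda,\sigma^2>0$, is defined as follows. Let $T_1,\ldots,T_n$ be independent exponential times with rates $\lambda,2\lambda,\ldots,n\lambda$. During the $k$th period, of length $T_k$, there are $k$ lineages. For $k<n$ the period ends with the splitting of a uniformly chosen lineage. The trait starts at $X_0$, is inherited at splittings, and follows independent Brownian motions with local variance $\sigma^2$ along the branches. We observe only its values $X_1,\ldots,X_n$ at time $U_n=T_1+\ldots+T_n$.

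Let $S_n^2$ be the sample variance and $H_n=\sum_{k\le n}k^{-1}$. The unbiased estimator of Bartoszek and Sagitov (2015) is
\[
R_n^2=\frac{S_n^2}{a_n},\qquad a_n=\E[S_n^2/\rho^2]=\frac{(n+1)H_n-2n}{n-1}\sim\log n,
\]
and their theorem gives
\begin{equation}\label{old}
\Var[S_n^2/\rho^2]\to1+\frac{\pi^2}6,\qquad \Var[R_n^2/\rho^2]\sim\frac{1+\pi^2/6}{\log^2n}.
\end{equation}

Fix an angle $\alpha\in(0,\pi/4)$. For a candidate value $x>0$ of $\rho^2$, put
\begin{equation}\label{A}
A_n(x)=\frac1{2\alpha}\int_{-\alpha}^{\alpha}\frac{\big|\sum_{j=1}^ne^{zX_j}\big|^2}{\sum_{j=1}^n|e^{zX_j}|^2}\,d\varphi,
\qquad z=\frac{\sin\varphi+i\cos\varphi}{\sqrt x}.
\end{equation}
As a guide to what follows, $A_n(x)$ behaves for $x$ near $\rho^2$ like $2\int_0^{\log n}e^{(1-\rho^2/x)t}dt$. This function increases steeply and equals $2\log n$ at $x=\rho^2$. For $n\ge3$ we therefore define
\begin{equation}\label{est}
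\hat\rho_n^2=x_-+\int_{x_-}^{x_+}\ind{A_n(x)<2\log n}\,dx,\qquad x_\pm=\big(1\pm(\log n)^{-3/4}\big)R_n^2.
\end{equation}
If $A_n$ crosses the level $2\log n$ just once in $[x_-,x_+]$, and from below, then $\hat\rho_n^2$ is the crossing point. The integral form, familiar from monotone rearrangement (Dette et al., 2006), makes sense without that assumption.

\begin{theorem}\label{thm}
Fix $\alpha\in(0,\pi/4)$. In the Yule--Brownian--Motion model the law of $\hat\rho_n^2/\rho^2$ does not depend on $(\lambda,X_0,\sigma^2)$, and as $n\to\infty$,
\[
(\log n)^{3/2}\Big(\frac{\hat\rho_n^2}{\rho^2}-1\Big)\to\mathcal N\Big(0,\frac{4\pi}\alpha\Big)
\]
in distribution and with all moments. In particular, $b_n=\E[\hat\rho_n^2/\rho^2]$ depends only on $(n,\alpha)$ and equals $1+o((\log n)^{-3/2})$. The estimator $\tilde R_n^2=\hat\rho_n^2/b_n$ is unbiased, obeys the same limit theorem, and satisfies
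\[
\Var[\tilde R_n^2/\rho^2]\sim\frac{4\pi/\alpha}{\log^3n}.
\]
\end{theorem}

Thus $\Var[\tilde R_n^2]/\Var[R_n^2]\to0$. On the scale of the sample variance, $a_n\tilde R_n^2/\rho^2$ has the same mean as $S_n^2/\rho^2$, but its variance tends to zero instead of the constant in \eqref{old}. The constant $4\pi/\alpha$ can be brought as close to $16$ as we wish. If $q_\gamma$ is the standard normal quantile of order $1-\gamma/2$, then
\[
\hat\rho_n^2\Big(1\pm q_\gamma\frac{2\sqrt{\pi/\alpha}}{(\log n)^{3/2}}\Big)
\]
is a confidence interval for $\rho^2$ of asymptotic level $1-\gamma$. For a given $n$, both $b_n$ and the quantiles of $\hat\rho_n^2/\rho^2$ can be simulated without knowing any parameter.

The improvement is asymptotic, and we do not claim that it is visible in small clades. Nor do we prove that the order $(\log n)^{-3}$ is the best possible.

\section{Outline of the proof of Theorem \ref{thm}}\label{outline}

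The scaled values $Y_j=(X_j-X_0)/\rho$ follow the \emph{standard} model, with $\lambda=\sigma^2=1$ and $X_0=0$. The statistic \eqref{A} computed from the $X_j$ at $x$ equals the one computed from the $Y_j$ at $x/\rho^2$. Hence $\hat\rho_n^2/\rho^2$ is the estimator \eqref{est} computed from the $Y_j$. This proves the first assertion, and from now on we work in the standard model.

Write $L=\log n$, and let $n$ be large. The $k$th moment norm of a random variable is $\|\cdot\|_k$. Positive constants $c,C,C_k$ may change between occurrences and may depend on $\alpha$. The first lemma shows that the search interval is wide enough.

\begin{lemma}\label{pilot}
For every $k\ge2$ we have $\|R_n^2-1\|_k\le C_k/L$.
\end{lemma}

We parametrize the candidate values by
\begin{equation}\label{xy}
x=1+yL^{-3/2},\qquad |y|\le2L^{3/4},
\end{equation}
and put $I_n(y)=\ind{A_n(x)<2L}$.

\begin{proposition}\label{prop}
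{\rm(a)} For every $k\ge1$ and $1\le|y|\le2L^{3/4}$,
\[
P\big(I_n(y)\ne\ind{y<0}\big)\le C_k|y|^{-k}.
\]
{\rm(b)} There are random variables $Z_n$, converging in distribution to $\mathcal N(0,4\pi/\alpha)$, such that $P(I_n(y)\ne\ind{y<Z_n})\to0$ for every fixed real $y$.
\end{proposition}

To deduce the theorem, put
\[
V_n=L^{3/2}(\hat\rho_n^2-1),\qquad y_\pm=L^{3/2}(x_\pm-1),\qquad \Omega_n=\{|R_n^2-1|\le L^{-3/4}/4\}.
\]
By Lemma \ref{pilot}, $P(\Omega_n^c)=O(L^{-k})$ for every $k$. Since $|V_n|\le L^{3/2}(1+2R_n^2)$, the Cauchy--Schwarz inequality shows that all moments of $V_n\mathbf 1_{\Omega_n^c}$ tend to zero. On $\Omega_n$, both $y_+$ and $-y_-$ lie in $[L^{3/4}/2,\,2L^{3/4}]$, and
\[
V_n=\int_{y_-}^{y_+}\big(I_n(y)-\ind{y<0}\big)\,dy.
\]
Minkowski's inequality and part (a), with exponent $2k$, give
\[
\|V_n\mathbf 1_{\Omega_n}\|_k\le2+C_k\int_1^\infty y^{-2}dy.
\]
So every moment of $V_n$ is bounded in $n$.

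Now fix $r\ge1$. By part (a), the contribution of $|y|>r$ to $V_n\mathbf 1_{\Omega_n}$ has first absolute moment at most $C/r$. By part (b) and bounded convergence, the contribution of $|y|\le r$ differs from
\[
\int_{-r}^r\big(\ind{y<Z_n}-\ind{y<0}\big)\,dy=\max(-r,\min(Z_n,r))
\]
by a term that tends to zero in mean. Letting $n\to\infty$ and then $r\to\infty$, we get $V_n-Z_n\to0$ in probability. With the moment bounds, this proves convergence in distribution and of all moments. The assertions on $b_n$ and $\tilde R_n^2$ follow from $\E V_n\to0$ and $\E V_n^2\to4\pi/\alpha$.

\section{Additive martingales of the standard model}\label{mart}

Let the standard model run forever. It is then a binary branching Brownian motion with unit branching rate. Denote its filtration by $(\F_t)$, and its particle positions by $Y_j(t)$, $j\le N(t)$. The sample is the configuration at time $U_n-$, just before the $n$th splitting. Recall that $N(t)$ is geometric with mean $e^t$, and that
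\begin{equation}\label{one}
\E\sum_jf(Y_j(t))=e^t\E f(\sqrt t\,\gamma),\qquad\gamma\sim\mathcal N(0,1).
\end{equation}

For complex $z$ define
\[
w_j(t,z)=e^{zY_j(t)-t(1+z^2/2)},\qquad W_t(z)=\sum_jw_j(t,z).
\]
Then $W_t(z)$ is a martingale with mean one. The branching property gives
\begin{equation}\label{branch}
W_{t+v}(z)=\sum_jw_j(t,z)W_v^j(z),
\end{equation}
where, given $\F_t$, the $W^j$ are independent copies of $W$. This remains true if $t$ is a bounded stopping time. We shall often use the identity
\begin{equation}\label{mod}
|w_j(t,z)|^2=e^{-\theta t}w_j(t,\beta),\qquad\beta=2\re z,\quad\theta=1-|z|^2.
\end{equation}
Write $\theta_\pm=\max(\pm\theta,0)$.

Since $\alpha<\pi/4$, we can fix $\beta_0\in(2\sin\alpha,\sqrt2)$ and $q\in(1,3/2]$ with $q\beta_0^2<2$. Put
\[
p=2q\in(2,3],\qquad\kappa=(q-1)(1-q\beta_0^2/2)>0.
\]
The estimates in the next lemma are of a standard kind, see Biggins (1992).

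\begin{lemma}\label{mom}
For all complex $z,z'$,
\begin{equation}\label{cov}
\E[(W_t(z)-1)(W_t(z')-1)]=(1+zz')\int_0^te^{-v(1-zz')}dv.
\end{equation}
For real $|\beta|\le\beta_0$,
\begin{equation}\label{qmom}
\E\sum_jw_j(t,\beta)^q\le e^{-\kappa t},\qquad\|W_t(\beta)\|_q\le C.
\end{equation}
For $|z|\le2$ with $|2\re z|\le\beta_0$,
\begin{equation}\label{pmom}
\|W_t(z)\|_p\le C(1+t)e^{\theta_-t/2}.
\end{equation}
\end{lemma}

The second lemma says that a mass spread over many particles is unlikely to be lost.

\begin{lemma}\label{mass}
Let $|\beta|\le\beta_0$, $h>0$ and $M_t=\sum_j\min(w_j(t,\beta)/h,1)$. For every stopping time $\nu\le t$,
\[
P(W_t(\beta)\le h\mid\F_\nu)\le e^{1-cM_\nu},
\]
where $c$ does not depend on $\beta,h,t,\nu$.
\end{lemma}

We will condition on the population at the early time
\[
s=(\log L)^2.
\]
Given $y$ as in \eqref{xy}, let $z=z(\varphi)$ be as in \eqref{A}, and let $\beta=\beta(\varphi)$ and $\theta=1-1/x$ be as in \eqref{mod}. For large $n$ we have $1/2\le|z|\le2$, $|\beta|\le\beta_0$ and $|\theta|s\le1$.

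Call a quantity \emph{negligible} if it is $O(L^{-k})$ for every $k$, uniformly in those of $y,\varphi,\beta$ on which it depends. An example is $e^{-cs}$. An event holds \emph{with overwhelming probability} if its complement has negligible probability. This property is preserved by intersections of $L^{O(1)}$ events with uniform bounds.

Let $\langle f\rangle=(2\alpha)^{-1}\int_{-\alpha}^\alpha f(\varphi)d\varphi$. Let $\mathcal H$ be the space of complex square integrable functions on $[-\alpha,\alpha]$, viewed as a real Hilbert space with inner product $\re\langle f\bar g\rangle$ and norm $\|\cdot\|$. Define
\[
\omega_j(\beta)=\frac{w_j(s,\beta)}{W_s(\beta)},\qquad u_j(\varphi)=\frac{e^{\theta s/2}w_j(s,z)}{\sqrt{W_s(\beta)}},\qquad j\le N(s).
\]
By \eqref{mod}, $|u_j|^2=\omega_j(\beta)$ and $\sum_j|u_j|^2=1$. We call the configuration at time $s$ \emph{$y$-regular} if
\begin{align}
&e^{s/2}\le N(s)\le e^{2s},\qquad\max_j|Y_j(s)|\le3s,\label{R1}\\
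&\sup_{|\beta|\le\beta_0}\sum_j\omega_j(\beta)^q\le e^{-\kappa s/4},\label{R2}\\
&\Big\|\sum_ju_j\Big\|^2\le s^7.\label{R3}
\end{align}

\begin{lemma}\label{reg}
For each $|y|\le2L^{3/4}$, the configuration at time $s$ is $y$-regular with overwhelming probability.
\end{lemma}

\section{Proof of Proposition \ref{prop}}\label{prpr}

Write $P_s$ and $\E_s$ for probability and expectation given $\F_s$. The remaining time $U_n-s$ will be approximated by the $\F_s$-measurable quantity $\ell=\log(n/N(s))$. Under \eqref{R1} we have $L-2s\le\ell\le L$. Put
\[
F_v(\varphi)=e^{\theta\ell/2}\sum_ju_j(\varphi)W_v^j(z),\qquad Q(y)=\|F_\ell\|^2,\qquad\Gamma=e^{\theta_+\ell}.
\]
If \eqref{R1} fails, set $Q(y)=0$.

\begin{lemma}\label{repl}
For each $|y|\le2L^{3/4}$, the following holds with overwhelming probability: $I_n(y)=1$ if $Q(y)<2L-1$, and $I_n(y)=0$ if $Q(y)>2L+1$.
\end{lemma}

We have $F_\ell=\mu+\sum_j\eta_j$, where
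\[
\mu=e^{\theta\ell/2}\sum_ju_j,\qquad\eta_j(\varphi)=e^{\theta\ell/2}u_j(\varphi)\big(W_\ell^j(z)-1\big).
\]
Under $P_s$ the function $\mu$ is fixed and the $\eta_j$ are independent and centred. Let $\xi$ be a centred Gaussian element of $\mathcal H$ with the same conditional covariance as $\sum_j\eta_j$, and put $Q^*(y)=\|\mu+\xi\|^2$. When two values of $y$ are involved, we make this construction jointly in $\mathcal H\oplus\mathcal H$.

\begin{lemma}\label{gauss}
{\rm(a)} Let $m=(2-\theta)\int_0^\ell e^{\theta v}dv$. For every $y$-regular configuration and $k\ge2$,
\[
\big(\E_s|Q^*(y)-m|^k\big)^{1/k}\le C_k\Gamma\sqrt L.
\]
{\rm(b)} Fix $y$. Along any sequence of configurations that are both $0$-regular and $y$-regular, the conditional law of
\[
L^{-1/2}\big(Q^*(0)-2L,\;Q^*(y)-2L\big)
\]
converges to that of $(Z,\,y+Z)$, where $Z\sim\mathcal N(0,4\pi/\alpha)$.
\end{lemma}

To pass from $Q^*$ to $Q$ we use Lemma \ref{lind}. For a $y$-regular configuration, Jensen's inequality, \eqref{pmom} and \eqref{R2} give
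\begin{equation}\label{small}
\sum_j\E_s\|\Gamma^{-1/2}\eta_j\|^p\le CL^p\Big\langle\sum_j\omega_j(\beta)^q\Big\rangle\le CL^pe^{-\kappa s/4},
\end{equation}
which is negligible.

\medskip\noindent\emph{Part (a).}
Let $1\le r\le L$. Choose a smooth $\psi:\mathbb R\to[0,1]$, with its first three derivatives bounded by $C$, such that
\[
\psi(t)=0\ \text{ if }|t-m/\Gamma|\le r\sqrt L/2,\qquad\psi(t)=1\ \text{ if }|t-m/\Gamma|\ge r\sqrt L.
\]
Since $m/\Gamma\le3L$, the function $f\mapsto\psi(\|f\|^2)$ is constant for $\|f\|^2\ge CL^{3/2}$. Its second and third derivatives are therefore bounded by a fixed power of $L$. Apply Lemma \ref{lind} to $\Gamma^{-1/2}F_\ell$, and then use \eqref{small}, Lemma \ref{gauss}(a) and Markov's inequality. For $y$-regular configurations we obtain
\begin{equation}\label{tail}
P_s\big(|Q(y)-m|\ge r\Gamma\sqrt L\big)\le C_kr^{-k}.
\end{equation}
The negligible error has been absorbed in the right side, because $r\le L$.

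Next we locate $m$. With $\Lambda(t)=\int_0^1e^{tv}dv$,
\begin{equation}\label{mean}
m-2L=2\ell(\Lambda(\theta\ell)-1)-(e^{\theta\ell}-1)-2(L-\ell)=2\ell(\Lambda(\theta\ell)-1)+O(\Gamma+s).
\end{equation}
The difference $\Lambda(t)-1$ has the sign of $t$. Its behaviour at $0$ and at $\pm\infty$ shows that
\[
|\Lambda(t)-1|\ge c\,e^{\max(t,0)}\frac{|t|}{1+t^2},\qquad t\in\mathbb R.
\]
Moreover, $\theta\ell=yL^{-1/2}(1+o(1))$ uniformly in $y$. Hence, for $1\le|y|\le2L^{3/4}$ and some $c_1>0$,
\[
\operatorname{sign}(y)(m-2L)\ge c\,\Gamma\sqrt L\,\min(|y|,L/|y|)-C(\Gamma+s)\ge2c_1\Gamma\sqrt L\,|y|^{1/3}.
\]
Take $r=c_1|y|^{1/3}$. We may assume $r\ge1$, since bounded $|y|$ is covered by enlarging $C_k$. Outside the event in \eqref{tail} we have $\operatorname{sign}(y)(Q(y)-2L)>1$. By Lemmata \ref{reg} and \ref{repl}, the probability that $I_n(y)\ne\ind{y<0}$ is thus at most $C_k|y|^{-k/3}$ plus a negligible term. Since $k$ is arbitrary and $|y|\le L$, part (a) follows.

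\medskip\noindent\emph{Part (b).}
For fixed $y$, $\Gamma$ is bounded. Let $\psi$ be smooth with compact support in $\mathbb R^2$, and apply Lemma \ref{lind} in $\mathcal H\oplus\mathcal H$ to
\[
(f,f')\mapsto\psi\Big(\frac{\|f\|^2-2L}{\sqrt L},\frac{\|f'\|^2-2L}{\sqrt L}\Big).
\]
Its second and third derivatives are again bounded by a power of $L$. By \eqref{small}, Lemma \ref{gauss}(b) holds with $Q$ in place of $Q^*$. By Lemma \ref{reg}, the convergence also holds without conditioning. Put $Z_n=(2L-Q(0))/\sqrt L$. Then $Z_n$ has the required limit, and
\[
\frac{Q(y)-2L}{\sqrt L}-(y-Z_n)\to0
\]
in probability. The limit law of $Z_n$ has no atom at $y$, so Lemma \ref{repl} gives part (b).\qed

\section{Proofs of Lemmata \ref{pilot}, \ref{mom} and \ref{mass}}\label{p1}

\begin{proof}[Proof of Lemma \ref{pilot}]
Let $D_n=\sum_j(Y_j-\overline Y)^2$ at time $U_n-$, so that $D_1=0$. The splitting of a uniformly chosen particle $J$ changes $D_n$ to
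\[
D_n'=D_n+\frac n{n+1}(Y_J-\overline Y)^2.
\]
After the next period of diffusion,
\[
D_{n+1}=D_n'+2\sqrt{T_{n+1}D_n'}\,\gamma+T_{n+1}\chi_n^2.
\]
Here, given the past and $T_{n+1}$, the variable $\gamma$ is standard normal and $\chi_n^2$ is chi-squared with $n$ degrees of freedom. The mean of $D_{n+1}$, given the history before the $n$th splitting, is therefore
\[
\frac{n+2}{n+1}D_n+\frac n{n+1}.
\]
It follows that $(D_n-\E D_n)/(n+1)$ is a martingale.

Given the tree, each $Y_j$ is $\mathcal N(0,U_n)$, and $\|U_n\|_k\le C_kH_n$. Hence $\|(Y_J-\overline Y)^2\|_k\le C_kH_n$ and $\|D_n'\|_k\le C_knH_n$. Also $\|T_{n+1}\|_k\le C_k/n$ and $\|\chi_n^2\|_k\le C_kn$. Together these give $\|D_{n+1}-D_n\|_k\le C_kH_n$. The $n$th martingale increment thus has norm at most $C_kH_n/n$, which is square summable. By \eqref{burk}, $\|S_n^2-a_n\|_k\le C_k$. It remains to divide by $a_n\sim L$.
\end{proof}

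We will twice use It\^o's formula for the particle system. Let $g(t,a)$ be a smooth function of time and position, and let $\mathcal Lg=\partial_tg+\frac12\partial_a^2g+g$. Then
\begin{equation}\label{ito}
\sum_jg(t,Y_j(t))=g(0,0)+\int_0^t\sum_j\mathcal Lg(v,Y_j(v))\,dv+\mathcal M_t^g.
\end{equation}
The local martingale $\mathcal M^g$ jumps by $g(t,Y_j(t-))$ when particle $j$ splits. The predictable covariation of $\mathcal M^g$ and $\mathcal M^{\tilde g}$ is
\begin{equation}\label{bracket}
\int_0^t\sum_j(g\tilde g+\partial_ag\,\partial_a\tilde g)(v,Y_j(v))\,dv.
\end{equation}

\begin{proof}[Proof of Lemma \ref{mom}]
By \eqref{bracket}, the predictable covariation of $W(z)$ and $W(z')$ is
\[
(1+zz')\int_0^te^{-v(1-zz')}W_v(z+z')\,dv.
\]
The case $z'=\bar z$ shows that the martingales are square integrable. Taking expectations gives \eqref{cov}.

By \eqref{one}, $\E\sum_jw_j(t,\beta)^q=e^{-t(q-1)(1-q\beta^2/2)}\le e^{-\kappa t}$. For $|z|\le2$, Minkowski's inequality conditionally on the tree gives $\|W_1(z)\|_3\le C\|N(1)\|_3\le C$. For integer $k\ge0$, \eqref{branch} gives
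\[
W_{k+1}(z)-W_k(z)=\sum_jw_j(k,z)(W_1^j(z)-1).
\]
Applying \eqref{vbe} given $\F_k$, we find $\E|W_{k+1}(\beta)-W_k(\beta)|^q\le Ce^{-\kappa k}$. Summing the norms of the increments proves \eqref{qmom} at integer times. Similarly, \eqref{burk} and \eqref{mod} give
\[
\|W_{k+1}(z)-W_k(z)\|_p\le Ce^{-\theta k/2}\|W_k(2\re z)\|_q^{1/2}\le Ce^{-\theta k/2},
\]
which proves \eqref{pmom} at integer times. Both bounds extend to all $t$, since moment norms of a martingale increase with time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mass}]
H\"older's inequality gives
\[
1=\E W_v(\beta)\le\tfrac12+\|W_v(\beta)\|_q\,P(W_v(\beta)\ge\tfrac12)^{1-1/q}.
\]
By \eqref{qmom}, $P(W_v(\beta)\ge1/2)\ge c_0>0$ for all $v$ and $|\beta|\le\beta_0$. Hence, for $r\ge0$,
\[
\E e^{-rW_v(\beta)}\le1-c_0(1-e^{-r/2})\le e^{-c\min(r,1)}.
\]
Using \eqref{branch} at time $\nu$, we get $\E[e^{-W_t(\beta)/h}\mid\F_\nu]\le e^{-cM_\nu}$. Markov's inequality completes the proof.
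\end{proof}

\section{Proofs of Lemmata \ref{reg} and \ref{repl}}\label{p2}

\begin{proof}[Proof of Lemma \ref{reg}]
\emph{Condition \eqref{R1}.} The geometric law and \eqref{one} give
\begin{equation}\label{crude}
P(N(t)<e^{t/2})\le e^{-t/2},\quad P(N(t)>e^{2t})\le e^{-t},\quad P(\max_j|Y_j(t)|>3t)\le2e^{-7t/2}.
\end{equation}
These are negligible when $t$ is a fixed positive multiple of $s$.

\emph{Condition \eqref{R2}.} Fix $|\beta|\le\beta_0$ and put $t=\kappa s/(28q)<s$. By \eqref{crude}, with overwhelming probability there are at least $e^{t/2}$ particles at time $t$, all with $w_j(t,\beta)\ge e^{-7t}$. Lemma \ref{mass}, with $h=e^{-7t}$, then shows that $W_s(\beta)^q>e^{-\kappa s/4}$ with overwhelming probability. By \eqref{qmom} and Markov's inequality, the same is true of $\sum_jw_j(s,\beta)^q\le e^{-3\kappa s/4}$.

So, with overwhelming probability, $\sum_j\omega_j(\beta)^q\le e^{-\kappa s/2}$ at all $O(s)$ points of a grid in $[-\beta_0,\beta_0]$ with mesh at most $1/s$. Under \eqref{R1}, the derivative of $\log\omega_j(\beta)$ is bounded by $6s$. Passing from the grid to all $\beta$ costs a factor of at most $e^{6q}$, and \eqref{R2} follows.

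\emph{Condition \eqref{R3}.} Fix $\varphi$ and $h>0$. We first show that, with constants independent of $y,\varphi,h$,
\begin{equation}\label{self}
P\big(W_s(\beta)\le h,\ |W_s(z)|>Cs^3\sqrt h\big)\le Ce^{-cs^2}.
\end{equation}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
\[
r(t,a)=\beta a-t(1+\beta^2/2)-\log h,\qquad g(t,a)=h^{-1/2}e^{za-t(1+z^2/2)}\chi(r(t,a)).
\]
Note that $e^{r(t,Y_j(t))}=w_j(t,\beta)/h$. Direct differentiation gives
\[
\mathcal Lg=h^{-1/2}e^{za-t(1+z^2/2)}\Big(\big(z\beta-1-\tfrac{\beta^2}2\big)\chi'(r)+\tfrac{\beta^2}2\chi''(r)\Big).
\]
By \eqref{mod}, the factor before the bracket has squared modulus $e^{r-\theta t}$, which is at most $e^{r+1}$ for $t\le s$. Furthermore, $g$ vanishes for $r\ge1$, and $\mathcal Lg$ vanishes unless $0\le r\le1$. Thus, for $t\le s$,
\begin{equation}\label{gb}
|g|^2+|\partial_ag|^2+|\mathcal Lg|\le C\min(e^r,1).
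\end{equation}

Let $M_t$ be as in Lemma \ref{mass}, and let $\nu=\inf\{t:M_t\ge s^2\}$. By right continuity and that lemma, applied at $\min(\nu,s)$,
\[
P(\nu\le s,\ W_s(\beta)\le h)\le e^{1-cs^2}.
\]
Up to time $\min(\nu,s)$, \eqref{gb} bounds the drift in \eqref{ito} by $Cs^3$. It gives the same bound for the predictable variations of the real and imaginary parts of $\mathcal M^g$. It also bounds $|g(0,0)|$ and the jumps by $C$. By \eqref{bern},
\[
P\Big(\nu>s,\ \Big|\sum_jg(s,Y_j(s))\Big|>Cs^3\Big)\le4e^{-cs^3}.
\]
If $W_s(\beta)\le h$, then every $w_j(s,\beta)\le h$, so $\sum_jg(s,Y_j(s))=W_s(z)/\sqrt h$. This proves \eqref{self}.

Let $\mathcal E$ be the event \eqref{R1}. On $\mathcal E$ we have $e^{-7s}\le W_s(\beta)\le e^{7s}$. Apply \eqref{self} with $h=e^k$ for all integers $|k|\le7s+1$. Since $|\sum_ju_j|^2=e^{\theta s}|W_s(z)|^2/W_s(\beta)$, there is a constant $C'$ such that
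\[
P\Big(\mathcal E,\ \Big|\sum_ju_j(\varphi)\Big|^2>C's^6\Big)\le Cse^{-cs^2}.
\]
On $\mathcal E$ we also have $|\sum_ju_j|^2\le N(s)\le e^{2s}$. Integration over $\varphi$ gives
\[
\E\Big[\mathbf 1_{\mathcal E}\Big(\Big\|\sum_ju_j\Big\|^2-C's^6\Big)_+\Big]\le Cse^{2s-cs^2}.
\]
The right side is negligible, and Markov's inequality yields \eqref{R3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{repl}]
Put $\varepsilon=e^{-\kappa s/16}$. For real $|\beta|\le\beta_0$, the process
\[
\frac{W_{s+v}(\beta)}{W_s(\beta)}-1=\sum_j\omega_j(\beta)(W_v^j(\beta)-1),\qquad v\ge0,
\]
is a martingale under $P_s$. For a $y$-regular configuration, Doob's inequality, \eqref{vbe}, \eqref{qmom} and \eqref{R2} give
\begin{equation}\label{freeze}
P_s\Big(\sup_{v\ge0}\Big|\frac{W_{s+v}(\beta)}{W_s(\beta)}-1\Big|>\varepsilon\Big)\le C\varepsilon^{-q}e^{-\kappa s/4}\le Ce^{-\kappa s/8}.
\end{equation}
Under \eqref{R1} we have $N(s)<n$. So $U_n>s$ and $W_{U_n-}(0)/W_s(0)=e^{\ell+s-U_n}$. By Lemma \ref{reg} and \eqref{freeze} with $\beta=0$, with overwhelming probability
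\begin{equation}\label{time}
|U_n-s-\ell|\le2\varepsilon,
\end{equation}
and in particular $U_n\le2L$.

Conditional normality of the sample gives $P(U_n\le2L,\ \max_j|Y_j|>4L)\le2n^{-3}$. The derivative of $\log W_t(\beta)$ in $\beta$ is a weighted mean of the positions, minus $\beta t$. Hence, with overwhelming probability, $\log(W_{U_n-}(\beta)/W_s(\beta))$ has Lipschitz constant at most $CL$ on $[-\beta_0,\beta_0]$. Applying \eqref{freeze} on a grid of mesh $L^{-3}$, we conclude that, with overwhelming probability,
\begin{equation}\label{unif}
\sup_{|\beta|\le\beta_0}\Big|\frac{W_{U_n-}(\beta)}{W_s(\beta)}-1\Big|\le CL^{-2}.
\end{equation}
By \eqref{mod} and \eqref{branch}, on the events \eqref{time} and \eqref{unif},
\begin{align*}
A_n(x)=\Big\langle e^{\theta U_n}\frac{|W_{U_n-}(z)|^2}{W_{U_n-}(\beta)}\Big\rangle
&=e^{\theta(U_n-s-\ell)}\Big\langle\frac{W_s(\beta)}{W_{U_n-}(\beta)}\,|F_{(U_n-s)-}|^2\Big\rangle\\
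&=(1+O(L^{-2}))\,\|F_{(U_n-s)-}\|^2.
\end{align*}

For each $\varphi$, $F_v(\varphi)$ is a martingale in $v$ under $P_s$. Doob's inequality, \eqref{cov} and $\sum_j|u_j|^2=1$ give
\[
\E_s\sup_{|v-\ell|\le3\varepsilon}\|F_v-F_\ell\|^2\le16(2-\theta)e^{\theta\ell}\int_{\ell-3\varepsilon}^{\ell+3\varepsilon}e^{-\theta v}dv\le C\varepsilon.
\]
Since $\varepsilon$ is negligible, with overwhelming probability
\[
\sqrt{A_n(x)}=(1+O(L^{-2}))\big(\sqrt{Q(y)}+O(L^{-2})\big).
\]
The distance between $\sqrt{2L\pm1}$ and $\sqrt{2L}$ is of order $L^{-1/2}$, while the error above at these levels is $O(L^{-3/2})$. The lemma follows.
\end{proof}

\section{Proof of Lemma \ref{gauss}}\label{p3}

All probabilities and moments in this section are conditional on a regular configuration. Consider two values $y,y'$, possibly equal, and mark by a prime the objects belonging to $(y',\varphi')$. Since $z=ie^{-i\varphi}/\sqrt x$, we have
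\[
\zeta:=z\overline{z'}=\frac{e^{-i\delta}}{\sqrt{xx'}},\qquad\delta=\varphi-\varphi',\qquad\re(zz')=-\frac{\cos(\varphi+\varphi')}{\sqrt{xx'}}\le0.
\]
By \eqref{cov},
\begin{align}
K(\varphi,\varphi')&:=\E_s\big[\xi(\varphi)\overline{\xi'(\varphi')}\big]=e^{(\theta+\theta')\ell/2}\Big(\sum_ju_j\overline{u_j'}\Big)(1+\zeta)\int_0^\ell e^{-v(1-\zeta)}dv,\label{K}\\
J(\varphi,\varphi')&:=\E_s[\xi(\varphi)\xi'(\varphi')]=e^{(\theta+\theta')\ell/2}\Big(\sum_ju_ju_j'\Big)(1+zz')\int_0^\ell e^{-v(1-zz')}dv.\nonumber
\end{align}
Both sums over $j$ have modulus at most one. The formula for Gaussian fourth moments gives
\begin{equation}\label{wick}
\Cov[\|\xi\|^2,\|\xi'\|^2]=\frac1{4\alpha^2}\int_{-\alpha}^\alpha\int_{-\alpha}^\alpha(|K|^2+|J|^2)\,d\varphi\,d\varphi'.
\end{equation}

\medskip\noindent\emph{Part (a).}
Let $y'=y$. Then $K(\varphi,\varphi)=m$, so $\E_s\|\xi\|^2=m$. We have $\re(1-\zeta)\ge\theta$ and $\re(1-zz')\ge1$. Also $|1-\zeta|\ge|\operatorname{Im}\zeta|\ge c|\delta|$, because $|\delta|<\pi/2$. We can bound the integrand in \eqref{K}, or evaluate the integral, and so obtain
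\begin{equation}\label{Kb}
|K|\le C\Gamma\min(L,|\delta|^{-1}),\qquad|J|\le C\Gamma.
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\ldots$ be the eigenvalues of the covariance operator of $\xi$. With independent standard normal $\gamma_i$,
\begin{equation}\label{spec}
\|\xi\|^2-m=\sum_i\lambda_i(\gamma_i^2-1).
\end{equation}
By \eqref{wick} and \eqref{Kb}, $2\sum_i\lambda_i^2=\Var\|\xi\|^2\le C\Gamma^2L$. By \eqref{burk}, the $k$th moment norm of \eqref{spec} is therefore at most $C_k\Gamma\sqrt L$.

For $\|f\|=1$, the inequality $2|f(\varphi)f(\varphi')|\le|f(\varphi)|^2+|f(\varphi')|^2$ and the symmetry of $|K|$ give
\[
\E_s|\langle\xi\bar f\rangle|^2\le\sup_\varphi\langle|K(\varphi,\cdot)|\rangle\le C\Gamma\log L.
\]
Hence $\lambda_1\le C\Gamma\log L$. By \eqref{R3}, $\|\mu\|^2\le\Gamma s^7$. Now
\[
Q^*(y)-\|\xi\|^2=\|\mu\|^2+2\re\langle\xi\bar\mu\rangle,
\]
and the last term is centred normal with variance at most $4\lambda_1\|\mu\|^2$. Consequently,
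\begin{equation}\label{shift}
\big(\E_s\big|Q^*(y)-\|\xi\|^2\big|^k\big)^{1/k}\le C_k\Gamma s^7=o(\Gamma\sqrt L).
\end{equation}
This proves part (a).

\medskip\noindent\emph{Part (b).}
Let $y,y'$ be fixed. Then $\theta$, $\theta'$ and $|\zeta|-1$ are $O(L^{-3/2})$, and the same argument gives \eqref{Kb} with $\Gamma$ replaced by one. Fix $\varphi\in(-\alpha,\alpha)$ and $t\in\mathbb R$, and put $\varphi'=\varphi-t/L$. Then
\[
1+\zeta\to2,\qquad L(1-\zeta)\to it,\qquad\ell/L\to1.
\]
The ratio $u_j'/u_j$ equals $e^{(z'-z)Y_j(s)}$ times a factor that does not depend on $j$. By \eqref{R1}, this exponential is $1+O(s/L)$ uniformly in $j$. As $(u_j)$ and $(u_j')$ are unit vectors, $|\sum_ju_j\overline{u_j'}|\to1$. Thus
\[
L^{-2}|K(\varphi,\varphi-t/L)|^2\to4\Big|\int_0^1e^{-itv}dv\Big|^2.
\]
The left side is at most $C\min(1,t^{-2})$, and $J$ contributes $O(1)$ to \eqref{wick}. Dominated convergence and Plancherel's identity yield
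\begin{equation}\label{lim}
\frac1L\Cov[\|\xi\|^2,\|\xi'\|^2]\to\frac4{2\alpha}\int_{-\infty}^\infty\Big|\int_0^1e^{-itv}dv\Big|^2dt=\frac{4\pi}\alpha.
\end{equation}

Taking $y'=y$, we get $2\sum_i\lambda_i^2\sim4\pi L/\alpha$, whereas $\lambda_1=O(\log L)$. Lyapunov's theorem applied to \eqref{spec} shows that $(\|\xi\|^2-m)/\sqrt L$ converges in distribution to $\mathcal N(0,4\pi/\alpha)$. The limit in \eqref{lim} is the same for all pairs $y,y'$, so
\[
\Var[\|\xi\|^2-\|\xi'\|^2]=o(L).
\]
Finally, \eqref{mean} and $\Lambda(t)=1+t/2+O(t^2)$ give $(m-2L)/\sqrt L\to y$. Taking $y'=0$ and using \eqref{shift}, we obtain part (b).\qed

\begin{thebibliography}{99}\small
\bibitem{vBE} B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\bibitem{B18} K. Bartoszek (2018). Exact and approximate limit behaviour of the Yule tree's cophenetic index. \emph{Math. Biosci.} 303, 26--45.
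\bibitem{BBK} K. Bartoszek, B. Brahmantio and W. H. C. Kiang (2025). First two moments and cross-moments of some coalescent times of the pure birth tree. arXiv:2502.18159.
\bibitem{BS} K. Bartoszek and S. Sagitov (2015). A consistent estimator of the evolutionary rate. \emph{J. Theor. Biol.} 371, 69--78. arXiv:1408.5007.
\bibitem{Big} J. D. Biggins (1992). Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.} 20, 137--151.
\bibitem{Bur} D. L. Burkholder (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\bibitem{CS} F. W. Crawford and M. A. Suchard (2013). Diversity, disparity, and evolutionary rate estimation for unresolved Yule trees. \emph{Syst. Biol.} 62, 439--455.
\bibitem{DES} B. Derrida, M. R. Evans and E. R. Speer (1993). Mean field theory of directed polymers with random complex weights. \emph{Comm. Math. Phys.} 156, 221--244.
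\bibitem{DNP} H. Dette, N. Neumeyer and K. F. Pilz (2006). A simple nonparametric estimator of a strictly monotone regression function. \emph{Bernoulli} 12, 469--490.
\bibitem{Did} G. Didier (2026). Phylogenetic dynamics of MRCA ages and empirical moments of a Brownian trait. arXiv:2605.29736.
\bibitem{Fel} J. Felsenstein (1985). Phylogenies and the comparative method. \emph{Am. Nat.} 125, 1--15.
\bibitem{vdG} S. van de Geer (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.
\bibitem{Ger} T. Gernhard (2008). The conditioned reconstructed process. \emph{J. Theor. Biol.} 253, 769--778.
\bibitem{HK} L. Hartung and A. Klimovsky (2018). The phase diagram of the complex branching Brownian motion energy model. \emph{Electron. J. Probab.} 23. arXiv:1704.05402.
\bibitem{IKM} A. Iksanov, K. Kolesko and M. Meiners (2020). Fluctuations of Biggins' martingales at complex parameters. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56. arXiv:1806.09943.
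\bibitem{KMS} Z. Kabluchko, A. Marynych and H. Sulzbach (2017). General Edgeworth expansions with applications to profiles of random trees. \emph{Ann. Appl. Probab.} 27. arXiv:1606.03920.
\bibitem{MC} W. H. Mulder and F. W. Crawford (2015). On the distribution of interspecies correlation for Markov models of character evolution on Yule trees. \emph{J. Theor. Biol.} 364, 275--283.
\bibitem{SB} S. Sagitov and K. Bartoszek (2012). Interspecies correlation for neutrally evolving traits. \emph{J. Theor. Biol.} 309, 11--19.
\end{thebibliography}

\appendix
\section{Auxiliary results on martingales and independent sums}\label{app}

Let $\Delta_j$ be real or complex martingale differences, for instance independent centred variables. Burkholder's (1973) square function inequality, followed by Minkowski's inequality, gives
\begin{equation}\label{burk}
\Big\|\sum_j\Delta_j\Big\|_k\le C_k\Big(\sum_j\|\Delta_j\|_k^2\Big)^{1/2},\qquad k\ge2.
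\end{equation}
For independent centred real variables, von Bahr and Esseen (1965) proved that
\begin{equation}\label{vbe}
\E\Big|\sum_j\Delta_j\Big|^q\le2\sum_j\E|\Delta_j|^q,\qquad1\le q\le2.
\end{equation}
Let $\mathcal M$ be a real locally square integrable martingale starting at zero, with jumps bounded by $B$ and predictable variation at time $t$ at most $V$. Then (see van de Geer, 1995)
\begin{equation}\label{bern}
P(|\mathcal M_t|\ge r)\le2\exp\Big(-\frac{r^2}{2(V+Br)}\Big),\qquad r>0.
\end{equation}
The last lemma is a form of Lindeberg's classical replacement argument.

\begin{lemma}\label{lind}
Let $2<p\le3$. Let $\eta_1,\ldots,\eta_N$ be independent centred elements of a real separable Hilbert space, with finite $p$th moments. Let $\xi$ be centred Gaussian with the covariance of $\sum_j\eta_j$. Let $\Psi$ be a bounded real function of class $C^3$ whose second and third derivatives have norm at most $B$. Then, for every fixed $\mu$,
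\[
\Big|\E\Psi\Big(\mu+\sum_j\eta_j\Big)-\E\Psi(\mu+\xi)\Big|\le4B\sum_j\E\|\eta_j\|^p.
\]
\end{lemma}

\begin{proof}
Represent $\xi$ as a sum of independent centred Gaussian $\xi_j$, independent of the $\eta_j$ and with the same covariances. Replace the $\eta_j$ by the $\xi_j$ one at a time. At each step, expand $\Psi$ to second order about $\mu$ plus the sum of the other terms. The expectations of the two Taylor polynomials agree. The remainder for an increment $f$ is at most $B\min(\|f\|^2,\|f\|^3)\le B\|f\|^p$. Finally, $\E\|\xi_j\|^4\le3(\E\|\xi_j\|^2)^2$ implies
\[
\E\|\xi_j\|^p\le3(\E\|\eta_j\|^2)^{p/2}\le3\E\|\eta_j\|^p.
\]
Summing over $j$ gives the bound.
\end{proof}

\end{document}
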